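\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cells}{\operatorname{cells}}
\newcommand{\stars}{\operatorname{stars}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Construction and repair of a spanning tree in a synchronous network\\
with $O(n)$ expected messages, given a shared random seed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a synchronous CONGEST network whose $n$ nodes start together, know
the IDs of their neighbors, and know $n$ up to a constant factor. King, Kutten
and Thorup (PODC 2015) showed that such a network can build a spanning tree
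with $O(n\log n)$ messages, however many edges it has. We show that the
logarithmic factor can be removed if the nodes share $O(\log n)$ random bits
that are independent of the network. Our Monte Carlo algorithm works on every
graph, builds a spanning forest w.h.p.\ in $n\polylog n$ rounds, and sends
$O(n)$ messages in expectation. Local computation and memory are unrestricted.

Under these assumptions broadcast, leader election and counting cost $O(n)$
expected messages. For broadcast this is optimal: finding the tree costs only a
constant factor more than using it once. It also follows that a synchronous
network which stores the seed can repair its spanning forest after any number
of simultaneous edge changes, chosen independently of the seed, with $O(n)$
expected messages in total.
\end{abstract}

\section{Introduction}

A network with a spanning tree (ST) can broadcast with $n-1$ messages. A
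network without one can flood, at the price of a message on each of its $m$
edges. How much of this difference must be paid for not knowing the topology?

The algorithm of Gallager, Humblet and Spira \cite{GHS} builds a tree with
$O(m+n\log n)$ messages. The term $m$ is necessary if nodes do not know their
neighbors \cite{KPPRT}. In the $KT_1$ model, where they do, it is still
necessary for algorithms that only compare IDs \cite{AGPV}. King, Kutten and
Thorup \cite{KKT} removed it by hashing the IDs. When the nodes of a fragment
add up hash values of their edges modulo 2, the internal edges cancel, and this
lets the fragment find an outgoing edge with $O(1)$ messages per node. After
$O(\log n)$ phases of Bor\r{u}vka's algorithm one has a spanning tree, for a
total of $O(n\log n)$ messages. We know of no published bound of $o(n\log n)$
for general graphs in polynomial time, with or without shared randomness.

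The remaining logarithm has a structural cause. Cancellation needs the help of
every node in a fragment, and the fragment of a node may double $\lg n$ times.
To reach $O(n)$, a typical node must take part in only a constant number of
these doublings. We show that this can be arranged when the nodes share a
random seed.

\medskip

The model is as follows. The network is an undirected graph $G$, not
necessarily connected. All nodes know an upper bound $n$ on the number of nodes
which is tight up to a constant factor. IDs are distinct integers of
$O(\log n)$ bits, and a node knows its own ID and those of its neighbors.
Computation proceeds in synchronous rounds and all nodes start in the same
round. In a round a node may send one message of $O(\log n)$ bits, a {\it
word}, over each of its edges. Local computation and memory are not charged.
The {\it seed} is a uniformly random string that all nodes know and that is
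independent of the graph and the IDs. ``W.h.p.'' means with probability at
least $1-n^{-c}$, for any constant $c$ chosen in advance.

\begin{theorem}\label{t:build}
In the synchronous $KT_1$ CONGEST model above, with a shared seed of
$O(\log n)$ bits, there is an algorithm which on every graph constructs a
rooted spanning tree of each connected component w.h.p. It runs for
$n\polylog n$ rounds and sends $O(n)$ messages in expectation.
\end{theorem}

The root is a leader, and one more pass over the tree broadcasts a word, counts
the nodes, or computes a sum or a minimum. Broadcasting even one random bit
takes $\Omega(n)$ expected messages, since a node that hears nothing can be
right for only one of the two values. So in this model the expected message
complexity of broadcast in connected networks is $\Theta(n)$.

In \cite{KKT} a spanning tree is repaired after one edge deletion with $O(n)$
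expected messages. That repair is {\it impromptu}: it uses no stored
information about the graph beyond the tree marks. With synchrony and a stored
seed, the same number of messages pays for any number of changes.

\begin{theorem}\label{t:repair}
Suppose that a network as in Theorem~\ref{t:build} has a marked spanning forest
and stores the seed. In one round an arbitrary set of edges is inserted and
deleted, and only their endpoints are notified. Assume that the old and new
graphs are independent of the seed and that nothing else changes during the
repair. Then w.h.p.\ a spanning forest is restored within $n\polylog n$ rounds,
using $O(n)$ messages in expectation.
\end{theorem}

The algorithms of \cite{KKT} use only private coins and little memory, and they
also handle minimum spanning trees. Our theorems do not have these features,
and our constants are very large.

\medskip

The algorithm does not search for one outgoing edge at a time. It maintains an
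ordered partition of the nodes into clusters, in which a typical cluster has
few edges to later clusters. Given a sparse random sample of the edges, the
clusters can then take turns to discover {\it all} sampled edges between them.
These edges yield a coarser partition, which can handle a denser sample. After
a constant number of stages the sample is the whole graph. There are four
procedures.
\begin{itemize}[noitemsep]
\item MakeCells groups the nodes into shallow cells with roughly $\log^{0.9}n$
or more members on average. Parts of the graph where this fails are taken out
cheaply.
\item Coarsen computes the next partition. It contracts sampled edges in bulk
up to a {\it random} sampling rate, and only then runs Bor\r{u}vka phases, in
which a cluster that sees no sampled edge freezes. A node has only $\lg n$
doublings to spend over all rates, so few of them fall just after the random
one.
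\item CoarsenStars computes the first partition. It implements Coarsen among
the nodes of high degree, whose sampled edges are too many to list.
\item Expose finds all of up to $\log^{1.2}n$ edges leaving a cluster, although
a typical member contributes only $o(\log n)$ bits to locating them.
\end{itemize}

\noindent
{\bf Other previous work}

\noindent
{\it Similar techniques:} Finding outgoing edges by cancellation comes from
\cite{AGM,KKM,KKT}. We use the sampling lemma of Karger, Klein and Tarjan
\cite{KKTa}. Holm et al.\ \cite{HKTZZ} contract a random subgraph and then
recover the remaining edges from a sparse sketch. Recovering a chain of ever
denser samples, each with the help of the previous one, is familiar from
sparsification in streams; see \cite{KLMMS} for a related recursion. Becker et
al.\ \cite{Becker} decode a graph of small degeneracy vertex by vertex. Short
sketches and a separate treatment of high degrees appear in congested clique
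algorithms \cite{GP,JN}. MakeCells uses a standard form of hierarchical
clustering, as in \cite{AGLP}, and Expose is related to the two-sided sketches
of sparse matrices in \cite{DSBN}. Adding a little more randomness to a
percolated graph is the classical ``sprinkling'' method. The seed is shortened
by Newman's argument \cite{Newman}.

\medskip
\noindent
{\it ST construction in $KT_1$:} Work after \cite{KKT} has mainly reduced the
running time \cite{MK17,GK,GmP,IKM} or removed synchrony \cite{MK18}, without
improving the worst-case number of messages. The effect of a shared coin on
message complexity has been studied for agreement in complete networks
\cite{AMP}.

\medskip
\noindent
{\bf Definitions and Organization}

\noindent
{\it Definitions:} Throughout,
\[
L=\lfloor\lg n\rfloor+1,\qquad \ell=\lg L,\qquad r=L^{0.01},\qquad
\kappa=L^{1.2}.
\]
We assume that $n$ exceeds a suitable constant, since otherwise we can afford a
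message on every edge. We ignore the rounding of parameters and probabilities.
A node is {\it high} if its degree in the input graph exceeds $L^5$, and {\it
low} otherwise. An edge {\it leaves} a node set $X$ if it has exactly one
endpoint in $X$. An edge is {\it used} once a message has crossed it. Our goal
is to make the used edges connect every component.

Until Section~\ref{ss:finish} the seed is as long as we like. Every random
object is read from its own part of the seed, indexed by IDs. Thus a node can
evaluate a random function at its neighbors and edges without communication.
The algorithm is a fixed sequence of $\polylog n$ steps, each of which begins
at a predetermined round. We first analyze it as if every step had enough time
to finish.

\smallskip
\noindent
{\it Organization:} Section~\ref{s:tools} collects standard tools.
Sections~\ref{s:cells}--\ref{s:expose} present the four procedures, and
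Section~\ref{s:build} proves the theorems.

\section{Basic tools}\label{s:tools}

\subsection{Tag tests}
A {\it tag} is a random string of $\Theta(L)$ bits attached to an edge or to an
ordered pair of nodes. A {\it tag test} declares a set empty if the XOR of its
tags is zero. It errs with probability $2^{-\Theta(L)}$ on a set that does not
depend on the tags. We analyze the run in which all tag tests answer correctly.
In that run the tested sets do not depend on the tags and there are
polynomially many of them. So w.h.p.\ the real run is the same.

A {\it route tree} is a rooted tree whose vertices are simulated by network
nodes and whose edges are simulated by network edges. One node may simulate
several vertices. The root is called the {\it center}.

\begin{lemma}[essentially \cite{KKT}]\label{l:list}
Let a route tree of size $t$ contain the node set $X$, and let each node of $X$
know which of its edges belong to a set $F$. If $d$ edges of $F$ leave $X$,
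they can be listed with $O(t(1+dL))$ messages.
\end{lemma}
\begin{proof}
Number the edges by their pairs of IDs. Given an interval of numbers, each node
of $X$ takes the XOR of the tags of its $F$-edges in the interval, and these
values are combined up the tree. Internal edges cancel, so this tests whether
the interval contains a leaving edge. Find the leaving edges in increasing
order by binary search.
\end{proof}

In an {\it exchange} the center sends a string to each node of $X$ and receives
one from each. The strings are concatenated in a fixed order as they move along
the tree. If the tree has size $t$ and depth at most $r$, and the strings have
$b$ bits in total, the cost is
\begin{equation}\label{e:exchange}
O(t+rb/L)\quad\text{messages.}
\end{equation}

\subsection{Sparse sketches}
Consider vectors with $L^{O(1)}$ coordinates, each a string of $O(\ell)$ bits,
under XOR. A vector is {\it $s$-sparse} if at most $s$ coordinates are nonzero.
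There are $2^{O(s\ell)}$ such vectors. The {\it $s$-sketch} of $y$ is its image
under a uniformly random linear map to $O(s\ell)$ bits. We choose the constant
so that, for fixed $y$, the probability that an $s$-sparse vector other than
$y$ has the same image is at most $L^{-30}$. Outside this event, exhaustive
search recovers $y$ from its sketch if $y$ is $s$-sparse, and otherwise reports
that it is not.

\subsection{Flooding and sampling}
The next lemma is a version of the $O(m)$-message leader election of
\cite{KPPRT}.

\begin{lemma}\label{l:flood}
Let $H$ be a graph on at most $n$ vertices in which every vertex knows its
edges. A rooted spanning tree of each component can be built with $O(|E(H)|)$
messages in expectation, and $O(L|E(H)|)$ w.h.p.
\end{lemma}
\begin{proof}
Give each vertex a random rank in $[0,1]$. In step $j=0,\dots,L$, every vertex
of rank at most $2^{j-L}$ that has not yet been reached starts its own flood.
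Each vertex keeps its parent in the flood of the starter with the smallest
name. In a component of $s$ vertices the expected number of starters is at most
$1+\sum_{j=1}^{L}s2^{j-L}(1-2^{j-1-L})^{s-1}=O(1)$. By Chernoff bounds it is
$O(L)$ w.h.p.
\end{proof}

\begin{lemma}[\cite{KKTa}]\label{l:sample}
If each edge of a multigraph on $\mu$ vertices is sampled independently with
probability $p$, then the expected number of edges joining different components
of the sample is at most $\mu/p$.
\end{lemma}

\section{MakeCells}\label{s:cells}

A {\it cell} is a set of nodes, its {\it members}, together with a route tree
containing them. Cells are disjoint, but their trees may pass through any
nodes. MakeCells may also {\it remove} nodes, which deletes their edges from
the graph still to be spanned. Removed nodes and deleted edges remain available
as relays.

Let $K=7^{100}$ and let $h$ be least with $K^h\ge L^{0.9}$. Then $h=O(\ell)$
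and $7^h\le 7L^{0.009}\le r$. Let $f_0,\dots,f_{h-1}$ be random functions from
IDs to $\{1,\dots,L^{12}\}$. Some cells will be called {\it anchored}. The
center of an unanchored cell keeps a {\it table}. For each member $v$ the table
holds the values $f_i(v)$, and for each neighbor $w$ of $v$ it holds an {\it
entry} $(v,w)$ consisting of the values $f_i(w)$. Members of unanchored cells
have degree at most $L^{0.9}$, so the table has $O(L^{0.9}\ell^2)$ bits per
member.

\medskip
\noindent
{\bf MakeCells}
\begin{enumerate}[noitemsep]
\item Give each node a random rank in $[0,1]$. Each node of degree greater than
$L^{0.9}$ contacts its neighbor of least rank. The high nodes that contact $z$
form a cell with center $z$, called a {\it star}. The low nodes that contact
$z$ form another cell with center $z$. These cells are anchored, as is any
later cell that contains one. Every other node is a cell by itself.

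\item For level $i=0,\dots,h-1$, call a cell {\it small} if it is unanchored
and has fewer than $K^{i+1}$ members, and {\it large} otherwise.
\begin{enumerate}[noitemsep]
\item {\it Search.} Each small cell $X$ sets $Z=X$ and repeats the following.
It takes its first entry $(v,w)$ with $f_i(w)\notin f_i(Z)$ and sends a query
through $v$ and $w$ to the center of $w$'s cell $Y$. (If the edge has been
deleted, $v$ says so and the entry is dropped.) If $Y$ is large, the search
stops. Otherwise $Y$ returns $f_i(Y)$ and is added to $Z$. The search also
stops when $K$ cells have been added. If it ends because there is no such
entry, it is {\it exhausted}.

\item {\it Group.} A cell that added $K$ cells proposes its set $Z$. In order
of the proposers' names, a proposal is accepted if it is disjoint from all
those accepted before it.

\item {\it Remove.} Each cell $X$ whose search was exhausted and which is in no
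accepted proposal broadcasts $f_i(X)$ in all cells of $Z$. With one tag test on
their symmetric difference, it compares the following two sets of ordered pairs
of adjacent nodes, in the graph as it was at the start of the level:
\[
\{(v,w): v\in X\}\qquad\text{and}\qquad
\{(v,w): w\in Z,\ f_i(v)\in f_i(X)\}.
\]
If they are equal, each $w\in Z$ deletes its edges to the neighbors $v$ with
$f_i(v)\in f_i(X)$, and the centers in $Z$ drop the corresponding entries. If
not, each member of $X$ sends a deletion message over each of its edges. In
both cases $X$ is removed.

\item {\it Merge.} Each accepted proposal becomes one cell, with the center of
the proposer. Every other remaining small cell has found either a large cell or
a cell of an accepted proposal, and joins it. Old centers are linked to the new
center along the search routes and send it their tables.
\end{enumerate}

\item Each star is split off from the nodes that have joined it. Those nodes
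form a separate cell with the same center.
\end{enumerate}

\noindent
{\bf Proof of correctness}

\begin{lemma}\label{l:cells}
MakeCells sends $O(n)$ messages in expectation and partitions the remaining
nodes into cells with the following properties.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item Each remaining node knows which of its neighbors remain. The endpoints of
each deleted edge are connected by used edges, and so are the members of each
cell.
\item The tree of a cell $X$ has size $O(|X|)$ and depth at most $r$. The stars
have depth one and partition the high nodes.
\item The number $\mu$ of cells and the number $\mu_*$ of stars satisfy
$\Ex\mu=O(n/L^{0.89})$ and $\Ex\mu_*=O(n\ell/L^5)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the two sets in Step 2(c) are equal, then all neighbors of $X$ lie in $Z$
and the nodes of $Z$ delete exactly their edges to $X$. The search has
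connected $Z$ by used edges. If the sets differ, every deleted edge is used.
This gives (i).

By induction, at the start of level $i$ every unanchored cell has at least
$K^i$ members and every tree has depth at most $7^i$. Indeed an accepted
proposal has at least $(K+1)K^i$ members, and a link to a new center consists
of at most two search routes, each of length at most $2\cdot7^i+1$. Charge the
link to the members of the cell it attaches. Each node is charged
$\sum_iO(7^i/K^i)=O(1)$ tree edges, which gives (ii).

At the end at most $n/L^{0.9}$ cells are unanchored. The nodes of degree
greater than $d$ contact at most $n(1+\ln d)/d$ distinct centers in
expectation. To see this, note that in expectation at most $n(\ln d)/d$ nodes
have rank below $(\ln d)/d$, and a node of degree greater than $d$ has no such
neighbor with probability at most $1/d$. Taking $d=L^{0.9}$ and $d=L^5$ gives
(iii).

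It remains to count messages. At level $i$ there are at most $n/K^i$ small
cells. For a small cell $Y$ the set $f_i(Y)$ has $O(L^{0.9}\ell)$ bits and fits
in a word. So a search costs $O(7^i)$ messages, apart from dropped entries.
Step 2(b) also costs $O(7^i)$ per proposal, as follows. First every proposal is
registered at its $K+1$ cells. Each cell then serves its proposals in order of
name: it tells the proposer whether it is already taken and waits for the
decision. The first undecided proposal can always proceed. Together with the
transfer of tables, these steps cost
\[
\sum_{i<h}O\bigl(7^i\,n\,(K^{-i}+L^{-0.1}\ell^2)\bigr)=O(n).
\]
The broadcast and test that remove $X$ cost $O(|Z|)=O(K^2|X|)$, and a node is
removed only once.

Finally we bound the cost of the second case of Step 2(c). Consider the nodes
of $X$, the nodes of the small cells adjacent to $X$, and all their neighbors.
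These are $O(L^4)$ nodes, and they are determined independently of $f_i$. With
probability $1-O(L^{-4})$ the function $f_i$ is injective on them. In that case
an exhausted search has found all neighbors of $X$, and the two sets are equal.
Otherwise we pay for at most $L^{0.9}|X|$ deletion messages, each of which may
later cause one dropped entry at cost $O(r)$. This is $O(|X|/L^3)$ in
expectation per level, and $o(n)$ in total.
\end{proof}

From now on the graph consists of the remaining nodes. A {\it cluster} is a
union of cells, with a name and a {\it backbone}. The backbone is a rooted
spanning tree on the cells, whose edges are used edges between members. Sending
a word between the centers of adjacent cells costs $O(r)$ messages, and $O(1)$
if both are stars. We write $\cells(X)$ and $\stars(X)$ for the numbers of
cells and stars in a cluster $X$, and put
\[
\size(X)=|X|+r\cells(X).
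\]
The cell trees and the backbone form a route tree for $X$ of size
$O(\size(X))$. The sizes of disjoint clusters add up to at most $n+r\mu$, which
is $O(n)$ in expectation.

\section{Coarsen}\label{s:coarsen}

We describe Coarsen abstractly, since it will be implemented in two ways. Its
input is a partition of some of the cells into clusters, a positive integer
weight for each of these cells, and an integer $B$. The total weight is
$W\le n$, and the weight of a cluster is the sum over its cells. The procedure
uses $2BL$ independent random edge sets $E_{a,i}$, for $1\le a\le2B$ and
$1\le i\le L$. Edges with an endpoint outside the participating cells are
ignored.

\medskip
\noindent
{\bf Coarsen}
\begin{enumerate}[noitemsep]
\item Draw $J$ uniformly from $\{B+1,\dots,2B\}$. Merge the clusters along all
edges of the sets $E_{a,i}$ with $a<J$. Each resulting cluster is unfrozen and
has its {\it alarm} set to 1.
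\item For phase $i=1,\dots,L$:
\begin{enumerate}[noitemsep]
\item Each unfrozen cluster with alarm $i$ {\it wakes} and computes its weight
$w$. If $w<2^i$ it is {\it active} in this phase. Otherwise it resets its alarm
to $\lfloor\lg w\rfloor+1$.
\item Each active cluster selects the first edge of $E_{J,i}$ that joins it to
another cluster that was unfrozen at the start of the phase. Here ``first''
refers to an order common to all clusters. If there is no such edge, the
cluster {\it freezes}.
\item Merge along the selected edges. A group that merges either contains one
inactive cluster or contains one edge selected from both sides. In the first
case it keeps the root, name and alarm of the inactive cluster. In the second
it is rooted at that edge and has alarm $i+1$.
\end{enumerate}
\end{enumerate}

The dichotomy in Step 2(c) is the usual one for Bor\r{u}vka's algorithm. The
new name and root direction spread outwards through the active clusters, so an
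inactive cluster is involved only at the ends of selected edges. In particular
its root does not learn that it has grown until it next wakes.

The {\it out-edges} of a cluster that freezes in phase $i$ are all edges of the
graph that join it to other clusters unfrozen at the start of phase $i$.

\medskip
\noindent
{\bf Proof of correctness}

\begin{lemma}\label{l:coarsen}
\begin{enumerate}[noitemsep,label=(\roman*)]
\item After phase $L$ every cluster is frozen.
\item A cluster freezes in phase $i$ only if $E_{J,i}$ misses the set that
would be its out-edges. Given $J$, the active clusters of phase $i$ and these
sets are independent of all $E_{J,j}$ with $j\ge i$.
\item The sum, over all wake-ups, of the weight of the waking cluster has
expectation at most $4W+2WL/B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Steps 2(a) and 2(c) preserve the invariant that an unfrozen cluster with alarm
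$\alpha$ has weight at least $2^{\alpha-1}$. After phase $i$ all alarms of
unfrozen clusters exceed $i$. Since $W<2^L$, (i) follows. Part (ii) holds
because $E_{J,j}$ has no effect on the clusters before phase $j$.

For (iii), fix a cell and call $\lfloor\lg w\rfloor$ its {\it height}, where
$w$ is the current weight of its cluster. At height $j$ the cluster can be
active only in phase $j+1$. If it wakes at height $j$ without being active,
then it next wakes in phase $j+1$, when it is either active or higher. So the
cell wakes at most twice per height. If its cluster has weight $w'$ after Step
1 and $w''$ at the end, the cell wakes at most $2(2+\lg w''-\lg w')$ times.

Let $\cP^a$ be the partition obtained from the input by merging along all edges
of all $E_{a',i}$ with $a'\le a$. Define
\[
\Phi_a=\sum_{X\in\cP^a}w(X)\lg w(X).
\]
These numbers lie in $[0,WL]$ and do not depend on $J$. Step 1 produces
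$\cP^{J-1}$, and the final partition refines $\cP^{J}$. So the sum in (iii) is
at most $4W+2(\Phi_J-\Phi_{J-1})$. The average of $\Phi_J-\Phi_{J-1}$ over $J$
is $(\Phi_{2B}-\Phi_B)/B\le WL/B$.
\end{proof}

\section{Nodes of high degree}\label{s:stars}

\subsection{Edges with an endpoint in a small set}

In Lemma~\ref{l:list} every test involves all nodes of $X$. If each edge of $F$
touches a small set $S$, the nodes outside $S$ need to take part only once.

\begin{lemma}\label{l:source}
Let every edge of $F$ have an endpoint in $S$. Suppose that each node of the
stars concerned knows its $F$-edges and which of their endpoints are in $S$,
and that the centers know their members in $S$. After each such node has sent
one word to its center, any cluster $X$ of these stars can list the $F$-edges
leaving it, in an order that does not depend on $X$. Each edge listed, and the
detection of the end of the list, costs
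\[
O\bigl(L\,(\stars(X)+|S\cap X|)\bigr)
\]
messages. The same words serve for all clusters formed later.
\end{lemma}

\begin{proof}
Tag the ordered pairs $(v,s)$ with $\{v,s\}\in F$ and $s\in S$. Call a pair
{\it crossing} if exactly one of its nodes is in $X$. We list the crossing
pairs in lexicographic order; each leaving edge gives one or two of them.

The word of $v$ is the XOR of the tags of all its pairs $(v,s)$. Let $I$ be an
interval of IDs. Each center knows the IDs of its members, since they are its
neighbors, and takes the XOR of the words of those in $I$. Each $s\in S\cap X$
takes the XOR of the tags of its pairs $(v,s)$ with $v\in I$. In the total, a
pair with both nodes in $X$ appears twice or not at all. So the total tests
whether there is a crossing pair with $v\in I$, and only the centers and the
nodes of $S\cap X$ have taken part.

Binary search finds the next first coordinate $v$. For this $v$ we find the
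second coordinates by binary search on $s$. These tests involve the nodes of
$S\cap X$, and $v$ itself if $v\in X$.
\end{proof}

\subsection{CoarsenStars}

Let $q=L^{-6}$. To draw a sample, make each node a {\it source} with
probability $q$, and let each source pick each of its edges with probability
$q$, all independently. The sample consists of the picked edges. CoarsenStars
runs Coarsen with such samples and $B=L$. The participating cells are the
stars. Each is initially a cluster, and its weight is its number of members. To
{\it announce} an edge is to send a message over it, after which both endpoints
treat it as known.

\medskip
\noindent
{\bf CoarsenStars}
\begin{enumerate}[noitemsep]
\item Each low node announces its edges in all $2L^2$ samples. Announced edges
are left out of every later listing in this procedure.
\item Step 1 of Coarsen is performed by $L$ phases of Bor\r{u}vka's algorithm.
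Each cluster finds its first leaving edge by Lemma~\ref{l:source}, applied to
the union of the samples with $a<J$ and to their sources.
\item In phase $i$ of Step 2 of Coarsen, an active cluster selects its edge by
applying Lemma~\ref{l:source} to $E_{J,i}$. If it freezes, it applies the lemma
to $\bigcup_{j>i}E_{J,j}$, lists all leaving edges, and announces them at the
end of the phase.
\end{enumerate}

This implements Coarsen, because at the start of phase $i$ all edges of
$E_{J,i}$ from an unfrozen cluster to a low node or a frozen cluster have been
announced, and no edge between unfrozen clusters has. We call the final
clusters {\it islands}. Each island remembers its backbone and the phase in
which it froze.

\begin{lemma}\label{l:islands}
W.h.p.\ every island has at most $L^{15}$ out-edges. Apart from an event of
polynomially small probability, CoarsenStars sends $O(n)$ messages in
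expectation.
\end{lemma}

\begin{proof}
Fix a set of $k$ edges, let $d_u$ be the degree of $u$ in it, and put
$\sigma=\sum_u\min(1,qd_u)$. At most $\sigma$ nodes have $qd_u\ge1$, so
$k\le\sigma^2+\sigma/q$. A sample misses the set with probability
\[
\prod_u\Bigl(1-q\bigl(1-(1-q)^{d_u}\bigr)\Bigr)\le e^{-q\sigma/2}.
\]
By Lemma~\ref{l:coarsen}(ii) and a union bound over active clusters, w.h.p.\
the out-edges of every island have $\sigma=O(L/q)$. Their number is then
$k=O(L^2/q^2)=O(L^{14})$. We count messages only until this bound is violated.

Step 1 costs at most $nL^5\cdot2L^2\cdot2q^2=o(n)$ in expectation. Over all
samples there are $O(L^2qn)=O(n/L^4)$ sources in expectation. So Step 2 costs
$n$ messages for the words and $O(L^2(\Ex\mu_*+n/L^4))=o(n)$ for the rest. In
Step 3, computing weights, sending words and merging cost $O(1)$ per member of
a waking cluster. This is $O(n)$ by Lemma~\ref{l:coarsen}(iii), as $B=L$. The
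selections again cost $O(L^2(\Ex\mu_*+n/L^4))$.

Now condition on a cluster $X$ freezing in phase $i$ with $k$ out-edges. Let
$S$ be the set of sources of the samples $E_{J,j}$ with $j>i$. Let $d$ count
the times that an out-edge of $X$ is picked in these samples. Then $X$ lists at
most $d$ edges, and $\Ex d\le2q^2Lk=O(L^3)$. Conditioning on a particular pick
forces only one node into $S$. Hence
\[
\Ex\bigl[L(1+d)(\stars(X)+|S\cap X|)\bigr]
=O\bigl(L^4(\stars(X)+Lq|X|)\bigr)=O(L^4\stars(X)+|X|).
\]
The sum over the islands is $O(n)$ in expectation by Lemma~\ref{l:cells}(iii).
\end{proof}

\section{Expose}\label{s:expose}

Let $X$ be a cluster that contains each island entirely or not at all. Some
edges are {\it live}, and the members of $X$ know their live edges. Let $D$ be
the set of live edges leaving $X$. Expose finds $D$.

Even short fingerprints of $\kappa$ edges do not fit in a word. We therefore
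split the fingerprints into blocks. A node sends a few bits about every block,
and a longer sketch that is needed only for its own block. Let
\[
R=L^{25},\qquad g=s=L^{0.8}.
\]
Let $f$ be a fresh random function from IDs to $\{1,\dots,R\}$; we call $f(v)$
the {\it fingerprint} of $v$. Divide $\{1,\dots,R\}$ into equal blocks
$I_1,\dots,I_g$, and let $z_1,\dots,z_R$ be random strings of $\lg R$ bits.
Write $\langle a,z\rangle$ for the vector with $R$ coordinates that has $z$ in
coordinate $a$ and zero elsewhere. Sums of strings and vectors are XORs. For
$v\in X$, with $w$ ranging over the other ends of its live edges, define
\[
u_{v,j}=\sum_{w:\,f(w)\in I_j}z_{f(w)},\qquad
x_v=\sum_{w}\langle f(w),z_{f(v)}\rangle,
\]
and for each block define
\begin{equation}\label{e:y}
y_j=\sum_{v\in X}\langle f(v),u_{v,j}\rangle+\sum_{v\in X:\,f(v)\in I_j}x_v.
\end{equation}
A live edge $\{v,w\}$ makes the same contribution to $y_j$ for each of its
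endpoints in $X$. Internal edges therefore cancel, and
\begin{equation}\label{e:cut}
y_j=\sum_{(v,w):\ \{v,w\}\in D,\ f(w)\in I_j}\langle f(v),z_{f(w)}\rangle,
\end{equation}
where each edge of $D$ is taken in both directions.

\medskip
\noindent
{\bf Expose$(X)$} \{{\it finds all live edges leaving $X$}\}
\begin{enumerate}[noitemsep]
\item The name of $X$ is broadcast to its members. Each member $v$ sends its
center $f(v)$, the strings $u_{v,1},\dots,u_{v,g}$ and the $s$-sketch of $x_v$.
By \eqref{e:y} and linearity, the $s$-sketches of $y_1,\dots,y_g$ can be summed
along the backbone. The root decodes them. Call block $j$ {\it dense} if $y_j$
is reported not to be $s$-sparse.

\item The list of dense blocks is sent to the centers. Each center obtains the
$2\kappa$-sketch of $x_v$ from those members whose fingerprint is in a dense
block. The $2\kappa$-sketches of the dense $y_j$ are summed and decoded. Let
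$A$ be the set of coordinates in which some decoded $y_j$ is nonzero, and let
$S=\{v\in X:f(v)\in A\}$.

\item The set $A$ is sent to the centers and on to the nodes of $S$. Each
$v\in S$ forms a bit vector indexed by the two-element subsets of $A$, adding 1
at $\{f(v),f(w)\}$ for each live edge $\{v,w\}$ for which this is such a
subset. The $\kappa$-sketch of the sum of these vectors is collected and
decoded. The resulting list of pairs is sent to the nodes of $S$. A live edge
incident to $X$ is a {\it candidate} if its pair of fingerprints is on the
list.

\item To {\it probe} an edge is to ask its other endpoint whether it is in $X$.
The low nodes of $X$ probe all their candidates. Then the islands in $X$ act in
order of their freezing phases, those of one phase simultaneously. Using its
own backbone and Lemma~\ref{l:source} with the set $S$, each island lists the
candidates leaving it that have not been probed in this call. It then probes
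them.

\item Any edges of $D$ not yet found are listed by Lemma~\ref{l:list} on the
whole route tree of $X$.
\end{enumerate}

If there are more than $2\kappa/s$ dense blocks, or $|A|>2\kappa$, or a vector
in Step 2 or 3 is reported not to be sparse, the procedure skips to Step 5.

Step 4 is organized by islands because the backbone of $X$ may run through long
stretches of low nodes. It can carry the sketches of fingerprints within our
budget, but not $\kappa$ complete edge names.

\medskip
\noindent
{\bf Proof of correctness}

\begin{lemma}\label{l:expose}
Suppose that every island has at most $L^{15}$ out-edges. Then Expose$(X)$
finds $D$ and sends $O(L^{16}(1+|D|)\size(X))$ messages in the worst case. If
$|D|\le\kappa$, the expected number of messages is
\[
O\bigl(|X|+L^{0.7}\cells(X)+L^{4}\stars(X)+L^{0.3}|D|\bigr).
\]
\end{lemma}

\begin{proof}
A probe never misclassifies an edge, and Step 5 finds whatever was missed. So
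the output is $D$.

Consider an island $Y\subseteq X$ when it acts in Step 4. Its candidates that
lead to low nodes of $X$ or to earlier islands of $X$ have been probed. So it
lists only edges of $D$ and its own out-edges, at most $|D|+L^{15}$ in all.
Each costs $O(L|Y|)$ messages. All other costs are within the stated worst-case
bound as well.

Now let $|D|\le\kappa$, and let $U$ be the set of endpoints of edges of $D$.
Call the run {\it good} if the following hold.
\begin{itemize}[noitemsep]
\item The function $f$ is injective on $U$.
\item For every $v\in U$, some $y_j$ is nonzero in coordinate $f(v)$.
\item No sketch is decoded wrongly.
\end{itemize}
The first condition fails with probability at most $4\kappa^2/R$. Given the
first, \eqref{e:cut} shows that for each $v\in U$ some $y_j$ has a nonempty sum
of distinct $z_b$'s in coordinate $f(v)$. So the second fails with probability
at most $2\kappa/R$. The third fails with probability $O(gL^{-30})$. The run is
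thus good with probability $1-O(L^{-22})$, and by the worst-case bound the
other runs contribute $O(\size(X))$ to the expectation.

Whether the run is good is determined by $f|_U$, the $z_b$'s and the sketch
maps. Fix these so that it is good. The fingerprints of nodes outside $U$ are
still uniform and independent. By \eqref{e:cut} the vectors $y_j$ have at most
$2\kappa$ nonzero coordinates in total. Hence at most $2\kappa/s$ blocks are
dense, $A=f(U)$, and the list in Step 3 consists of the fingerprint pairs of
$D$. So nothing is skipped, Step 4 finds all of $D$, and Step 5 costs
$O(\size(X))$. A node of $X\setminus U$ is in $S$ with probability at most
$2\kappa/R$. An edge outside $D$ can be a candidate only if one of its
endpoints lies outside $U$ and has its fingerprint in $A$. So it is a candidate
with probability at most $2\kappa/R$.

{\it Backbone.} Each backbone edge carries
$O((gs+\kappa^2/s+\kappa)\ell)=O(L^{1.6}\ell)$ bits. This takes
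$O(rL^{0.6}\ell)=O(L^{0.7})$ messages.

{\it Exchanges.} There are $O(1)$ of them in each cell. A member in $U$ sends
and receives $O(\kappa\ell)$ bits, and there are at most $|D|$ such members.
Any other member has its fingerprint in a dense block with probability at most
$2\kappa/(sg)$. Its expected number of bits is therefore
\[
O\Bigl((g+s)\ell+\Bigl(\frac{\kappa}{sg}+\frac{\kappa}{R}\Bigr)\kappa\ell\Bigr)
=O(L^{0.8}\ell).
\]
By \eqref{e:exchange} the exchanges cost $O(|X|+L^{0.3}|D|)$ in expectation.

{\it Step 4.} The low nodes make at most $|D|+|X|L^5\cdot2\kappa/R$ probes in
expectation. An island $Y$ lists at most $\kappa+\varphi$ edges, where
$\varphi\le L^{15}$ is the number of its out-edges that are candidates outside
$D$. We have $\Ex\varphi\le1$. Also $|S\cap Y|\le\kappa+\psi$, where
$\psi=|(S\cap Y)\setminus U|$ has expectation at most $2\kappa|Y|/R$. By
Lemma~\ref{l:source} the expected cost for $Y$ is
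\[
O\bigl(|Y|+L\kappa(\stars(Y)+\kappa)+L^{16}\,\Ex\psi\bigr)
=O(|Y|+L^4\stars(Y)).\qedhere
\]
\end{proof}

\section{ST Build and Repair}\label{s:build}

\subsection{Building an ST}

Let $\rho=L^{0.05}$, $B=L^{0.13}$ and $T=300$, and put $p_t=\rho^{\,t-T}$. Thus
$p_0=L^{-15}$ and $p_T=1$. For each $t<T$ draw $2BL$ fresh samples, each
containing every edge independently with probability $q_t=p_t/(2BL)$, and let
$F_t$ be their union. Let $F_T$ be the set of all edges. Edges belong to $F_t$
independently, each with probability at most $p_t$.

\medskip
\noindent
{\bf Build ST}
\begin{enumerate}[noitemsep]
\item Run MakeCells and CoarsenStars. Let $\cP_0$ consist of the islands and of
the cells that are not stars.
\item For stage $t=0,\dots,T$:
\begin{enumerate}[noitemsep]
\item An edge is live if it is in $F_t$ and has not been announced in this
stage. If $t=0$, every low node announces its edges in $F_0$.
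\item For $i=1,\dots,L$, the clusters of $\cP_t$ that froze in phase $i$ run
Expose. When they have all finished, they announce the edges found. The
endpoints of each announced edge report it to their centers.
\item If $t<T$, run Coarsen on $\cP_t$ with the samples of this stage, giving
every cell weight 1. Let $\cP_{t+1}$ be the result.
\end{enumerate}
\item Apply Lemma~\ref{l:flood} to the graph of all used edges.
\end{enumerate}

By induction on $i$, when a cluster $X$ calls Expose in stage $t$, its set
$D=D_X$ consists exactly of its out-edges in $F_t$. After Step 2(b), every edge
of $F_t$ between different clusters has been announced.

Step 2(c) can therefore work with known edges. Step 1 of Coarsen is
Lemma~\ref{l:flood} on the graph whose vertices are the cells and whose edges
are the backbone edges and the relevant announced edges. In phase $i$, an
active cluster sends a query over each of its announced edges in $E_{J,i}$. The
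center on the other side replies with its cluster name and whether it was
frozen at the start of the phase. Everything else is done on the backbones of
the waking clusters.

\medskip
\noindent
{\bf Proof of correctness}

\smallskip
\noindent
In the next two lemmas we condition on the outcome of Step 1, and assume that
every island has at most $L^{15}$ out-edges.

\begin{lemma}\label{l:few}
Fix a stage $t$.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item Let $M_t$ be the number of edges announced in the stage, where for $t<T$
an edge is counted once for each sample containing it. Then
$\Ex M_t=O(\rho\mu+n/L^{10})$.
\item Let $\theta=1/(4L^{1.18})$. For a cell $x$, let $d_x=|D_X|$, where $X$ is
the cluster of $\cP_t$ containing $x$, and let $d_x=0$ if $X$ does not call
Expose. Then $\Ex\,e^{\theta d_x}\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
In stage 0 an announced edge is incident to a low node or is an out-edge of an
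island. There are at most $nL^5+\mu L^{15}$ such edges, and $p_0=L^{-15}$. This
gives (i). Also $d_x$ is binomial with mean at most 1, which gives (ii).

Let $t\ge1$. Since $J>B$, stage $t-1$ merged along at least the first $BL$
samples. Their union contains each edge independently with probability at least
$1-e^{-p_{t-1}/2}\ge p_{t-1}/4$. By Lemma~\ref{l:sample}, the expected number
of edges between clusters of $\cP_t$ is at most $4\mu/p_{t-1}$. Each
contributes $p_t$ to $\Ex M_t$, which proves (i).

For (ii), condition on $J$ and on the clusters at the start of phase $i$ of
Coarsen in stage $t-1$. Suppose that the cluster of $x$ is active and would
have $k$ out-edges. By Lemma~\ref{l:coarsen}(ii) it freezes with probability at
most $e^{-q_{t-1}k}$. If it does, $d_x$ is the number of these $k$ edges that
lie in the independent set $F_t$. Since $2\theta p_t=q_{t-1}$, the conditional
expectation of $e^{\theta d_x}$ is then at most
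\[
\exp\bigl(kp_t(e^\theta-1)\bigr)\le\exp(2\theta p_tk)=e^{q_{t-1}k}.
\]
So the event that $x$ freezes in phase $i$ contributes at most 1 to
$\Ex\,e^{\theta d_x}$. There are $L$ phases.
\end{proof}

\begin{lemma}\label{l:stage}
The expected number of messages in a stage is $O(n+L^{0.88}\mu+L^4\mu_*)$.
\end{lemma}

\begin{proof}
The clusters and the sets $D_X$ do not depend on the random choices inside
Expose, so Lemma~\ref{l:expose} applies. By Lemma~\ref{l:few}(i), the calls
with $|D_X|\le\kappa$ cost
\[
O(n+L^{0.7}\mu+L^4\mu_*+L^{0.3}\,\Ex M_t)=O(n+L^{0.7}\mu+L^4\mu_*).
\]
For the other calls we use the worst-case bound, and divide it among the cells
according to their sizes. As $\theta\kappa=L^{0.02}/4\ge1$,
Lemma~\ref{l:few}(ii) gives
\[
\Ex\bigl[d_x\,\mathbf 1(d_x>\kappa)\bigr]\le L\kappa e^{-\theta\kappa}
=O(L^{-16}).
\]
So these calls cost $O(n+r\mu)$ in expectation. Announcements and reports cost
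$O(rM_t)$.

In Coarsen a word between adjacent centers costs $O(r)$ messages. Step 1 costs
$O(r(\mu+\Ex M_t))$ in expectation, and the queries cost $O(rM_t)$. By
Lemma~\ref{l:coarsen}(iii) the remaining work costs
$O(r\mu(1+L/B))=O(L^{0.88}\mu)$ in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{t:build}}\label{ss:finish}

{\it Correctness.} Every cluster is connected by used edges. In stage $T$ every
edge between different clusters is announced, and so is used. By
Lemma~\ref{l:cells}(i) the endpoints of every deleted edge are connected by
used edges too. So the used edges have the same components as $G$, and Step 3
builds a spanning forest of $G$.

{\it Messages.} By Lemmas~\ref{l:cells}, \ref{l:islands} and \ref{l:stage},
Steps 1 and 2 cost
\[
O(n+L^{0.88}\,\Ex\mu+L^4\,\Ex\mu_*)=O(n)
\]
in expectation, because the number of stages is constant. There are no more
used edges than messages, so Step 3 also costs $O(n)$ in expectation.

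{\it Time.} W.h.p.\ every step sends at most $n\polylog n$ messages. For
MakeCells this always holds, since small cells contain only nodes of degree at
most $L^{0.9}$. For CoarsenStars it follows from the bound on out-edges. By
Lemma~\ref{l:few}(ii), w.h.p.\ $|D_X|=O(L/\theta)$ for all calls of Expose.
This bounds the number of announced edges and, by Lemma~\ref{l:expose}, the
cost of the calls. The floods are covered by Lemma~\ref{l:flood}.

Within a step, nodes act at its start or on receipt of messages, and messages
that compete for an edge are queued. Until the step ends, some message is
delivered in every round. We can therefore allot $n\polylog n$ rounds to each
step and cut it off if it overruns.

The exceptional events are an overrun, a wrong tag test and a violation of the
out-edge bound in Lemma~\ref{l:islands}. With suitable constants their total
probability is at most $n^{-c-4}$. No run sends more than $n^4$ messages, so
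they add $o(1)$ to the expectation.

{\it The seed.} We now use Newman's argument \cite{Newman}. For a given $n$
there are $2^{O(n^2)}$ inputs, counting the IDs. Draw $n^{c'}$ long seeds
independently. For a large enough constant $c'$, Hoeffding's inequality and a
union bound show that with positive probability the following holds for every
input: the algorithm fails on at most an $n^{-c}$ fraction of these seeds, and
its average number of messages over them exceeds its expectation by at most 1.
Every node computes the lexicographically first list of seeds with this
property by exhaustive search. The shared seed is an index into this list,
which takes $O(\log n)$ bits.\qed

\subsection{Repairing an ST}

\begin{proof}[Proof of Theorem~\ref{t:repair}]
The endpoints of changed edges send a restart message with a countdown along
the surviving marked edges. Each node forwards it once. This takes $O(n)$
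messages and at most $n$ rounds.

If an old component contains an endpoint of a changed edge, then so does every
surviving piece of its tree, and the whole component is reached. Every other
old component is still a component and still has its tree. The nodes reached
are therefore a union of components of the new graph, and this union does not
depend on the seed. These nodes drop their marks and start Build ST together
$n$ rounds after the change.
\end{proof}

\section{Open problems and conclusions}

In a synchronous $KT_1$ network with a shared seed, ignorance of the topology
costs only a constant factor in the expected number of messages for broadcast.
In particular, a superlinear lower bound for spanning trees in this model with
private coins would need an argument that fails for shared coins.

The main question left open is whether $O(n)$ messages suffice with private
coins. We rely on the seed because a cluster must announce exactly the sampled
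edges that later clusters would otherwise see, before it has had any contact
with them. We also do not know whether the bound $O(n)$ can hold w.h.p.\ rather
than in expectation, whether it can be combined with $O(n)$ rounds, or whether
it can be reached with small local memory and constants of practical size.

\begin{thebibliography}{99}
\small
\bibitem{AGM} K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure
via linear measurements. SODA 2012.

\bibitem{AMP} J.~Augustine, A.~R. Molla, and G.~Pandurangan. Sublinear message
bounds for randomized agreement. PODC 2018.

\bibitem{AGLP} B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin. Network
decomposition and locality in distributed computation. FOCS 1989.

\bibitem{AGPV} B.~Awerbuch, O.~Goldreich, D.~Peleg, and R.~Vainish. A trade-off
between information and communication in broadcast protocols. {\it J. ACM}
37(2), 1990.

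\bibitem{Becker} F.~Becker, M.~Matamala, N.~Nisse, I.~Rapaport, K.~Suchan, and
I.~Todinca. Adding a referee to an interconnection network: what can(not) be
computed in one round. IPDPS 2011.

\bibitem{DSBN} G.~Dasarathy, P.~Shah, B.~N. Bhaskar, and R.~D. Nowak. Sketching
sparse matrices, covariances, and graphs via tensor products. {\it IEEE Trans.
Inf. Theory} 61(3), 2015.

\bibitem{GHS} R.~G. Gallager, P.~A. Humblet, and P.~M. Spira. A distributed
algorithm for minimum-weight spanning trees. {\it ACM TOPLAS} 5(1), 1983.

\bibitem{GK} M.~Ghaffari and F.~Kuhn. Distributed MST and broadcast with fewer
messages, and faster gossiping. DISC 2018.

\bibitem{GP} M.~Ghaffari and M.~Parter. MST in log-star rounds of congested
clique. PODC 2016.

\bibitem{GmP} R.~Gmyr and G.~Pandurangan. Time-message trade-offs in
distributed algorithms. DISC 2018.

\bibitem{HKTZZ} J.~Holm, V.~King, M.~Thorup, O.~Zamir, and U.~Zwick. Random
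$k$-out subgraph leaves only $O(n/k)$ inter-component edges. FOCS 2019.

\bibitem{IKM} T.~Izumi, N.~Kitamura, and T.~Masuzawa. Beating quadratic
time--message trade-off in distributed minimum spanning tree construction.
arXiv:2608.30299, 2026.

\bibitem{JN} T.~Jurdzi\'nski and K.~Nowicki. MST in $O(1)$ rounds of congested
clique. SODA 2018.

\bibitem{KLMMS} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford.
Single pass spectral sparsification in dynamic streams. FOCS 2014.

\bibitem{KKM} B.~M. Kapron, V.~King, and B.~Mountjoy. Dynamic graph
connectivity in polylogarithmic worst case time. SODA 2013.

\bibitem{KKTa} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized
linear-time algorithm to find minimum spanning trees. {\it J. ACM} 42(2), 1995.

\bibitem{KKT} V.~King, S.~Kutten, and M.~Thorup. Construction and impromptu
repair of an MST in a distributed network with $o(m)$ communication. PODC 2015.
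arXiv:1502.03320.

\bibitem{KPPRT} S.~Kutten, G.~Pandurangan, D.~Peleg, P.~Robinson, and
A.~Trehan. On the complexity of universal leader election. {\it J. ACM} 62(1),
2015.

\bibitem{MK17} A.~Mashreghi and V.~King. Time-communication trade-offs for
minimum spanning tree construction. ICDCN 2017.

\bibitem{MK18} A.~Mashreghi and V.~King. Broadcast and minimum spanning tree
with $o(m)$ messages in the asynchronous CONGEST model. DISC 2018.
arXiv:1806.04328.

\bibitem{Newman} I.~Newman. Private vs.\ common random bits in communication
complexity. {\it Inf. Process. Lett.} 39(2), 1991.
\end{thebibliography}

\end{document}
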